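# Nearly Stable Matchings: The Limits of Trading Swaps for Egalitarian Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Skowron, and Sorge call a matching *nearly stable* if a few swaps in the preference lists make it stable. Suppose that a market with $n$ agents per side has a matching of egalitarian cost at most $C$ that needs at most $d$ swaps. Assuming $\mathrm P\ne\mathrm{NP}$, we determine all rational exponents $\alpha,\beta\ge0$ for which a matching of cost $O(n^\beta)\,C$ that needs $O(n^\alpha)\,d$ swaps can be found in polynomial time. If swaps are counted per agent, the condition is $\alpha+\beta\ge1$. If they are counted in total, it is $\beta\ge1$ or $\alpha+\beta\ge2$. Complete preference lists leave the first answer unchanged but turn the second into a threshold: with $O(n^{1-\varepsilon})\,d$ swaps the cost cannot be approximated within $O(n^{1-\varepsilon})$, whereas with $O(nd/\varepsilon^2)$ swaps it can be approximated within $1+\varepsilon$. The lower bounds rest on a family of markets in which one unmatched agent forces quadratic cost unless very many swaps are made.

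## 1 Introduction

An instance of Stable Marriage consists of $n$ men and $n$ women, each of whom strictly ranks some agents of the other side. A matching is *stable* if no man and woman would both rather be together than keep their current situation [9]. Its *egalitarian cost* is the sum of the ranks that the agents give to their partners. A cheapest stable matching can be found in polynomial time [13], but it may be far more expensive than a cheapest matching.

Chen, Skowron, and Sorge [4] proposed to reduce this loss by allowing *swaps* of adjacent entries in the preference lists. A matching is *globally $d$-nearly stable* if $d$ swaps in total make it stable, and *locally $d$-nearly stable* if $d$ swaps per list do. The following variant of their Example 1.2 shows how much can be gained.

**Example 1.1.** Consider men $u_0,\dots,u_T$ and women $w_1,\dots,w_T$ with the lists
$$u_0\colon w_1,\qquad u_i\colon w_i\succ f_1\succ\dots\succ f_T\succ w_{i+1},\qquad w_i\colon u_{i-1}\succ u_i\qquad(1\le i\le T),$$
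where $w_{T+1}$ is omitted. Each $f_t$ is a further woman who, with a further man, forms a pair of mutual first choices. In the stable matching, $u_0$ displaces $u_1$, who displaces $u_2$, and so on, and the cost exceeds $T^2$. One swap in the list of $w_1$ stops this cascade and lowers the cost to $T+1$. ◇

Chen et al. proved that finding a cheap nearly stable matching is NP-hard, even if both the number of swaps and the cost may be exceeded by certain factors. They gave no approximation algorithm. We determine how far their lower bound can be raised.

**Our contributions.** An *$(A,B)$-approximation* may use $A$ times the allowed number of swaps and $B$ times the allowed cost. Table 1 summarizes our main result, Theorem 4.8.

| Preference lists | Globally nearly stable | Locally nearly stable |
|---|---|---|
| Possibly incomplete | $\beta\ge1$ or $\alpha+\beta\ge2$ | $\alpha+\beta\ge1$ |
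| Complete | $\beta\ge1$ or $\alpha\ge1$ | $\alpha+\beta\ge1$ |

*Table 1: If $\mathrm P\neq\mathrm{NP}$, a polynomial-time $(O(n^\alpha),O(n^\beta))$-approximation exists exactly under these conditions. If $\mathrm{FPT}\ne\mathrm W[1]$, the global column remains valid for running time $f(d)\,n^{O(1)}$.*

Three of the four entries are achieved by a simple algorithm that never uses the existence of a good nearly stable matching (Proposition 3.1). In these cases, that promise does not improve the exponents at all. For incomplete lists and a constant number of swaps per agent, even the leading constant of the algorithm is optimal unless $\mathrm P=\mathrm{NP}$ (Theorem 4.2).

The fourth entry is different. For global near stability with complete lists, we give a $(250n/\varepsilon^2,\,1+\varepsilon)$-approximation (Theorem 3.2). Thus the best cost factor drops from $n^{1-o(1)}$ to $1+\varepsilon$ when $\alpha$ reaches $1$. The $\varepsilon$ is needed: cost factor exactly $1$ is NP-hard for every $\alpha<2$ (Theorem 4.9).

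The obstacle to the global lower bounds is visible in Example 1.1. A long cascade creates a large gap in cost, but a single swap stops it. One can protect each step by inserting many agents between $u_{i-1}$ and $u_i$ in the list of $w_i$, but this raises the cost of the good matching by the same factor. Our main construction (Lemma 4.4) avoids this loss. It contains cascades for which the number of swaps needed to stop them is within a factor $O(\log^2n)$ of their *entire* cost in the good matching.

**Related work.** The closest result is [4, Theorem 5.3]. For incomplete lists, it excludes factors $A$ and $B$ that are polynomial in $d$ and $C$, respectively. Its instances have more than $A^2B$ agents per side, so in terms of $n$ it excludes no pair with $2\alpha+\beta>1$.

Boehmer et al. [3] compute the number of swaps needed by a given matching, and they prove $n^{1-\varepsilon}$-inapproximability for making a given pair stable. Eiben et al. [6] study swaps that make a maximum matching stable. The conflict between matching size and blocking pairs is studied in [2, 10, 11]. With ties and without swaps, the egalitarian cost is hard to approximate within a linear factor [12]. These results do not give a trade-off between swaps and cost. Our encoding of independent sets by alternating paths follows the selection gadgets of [4, 11], and our cascades use the index pattern of Fenwick trees [7].

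For cardinal utilities, Anshelevich et al. [1] and Fernandez Abad et al. [8] bound the welfare of approximately stable matchings. Proposition 3.1 is an ordinal version of the boosting algorithm of [8]. Theorem 3.2 builds on the linear program of Vande Vate [16], the complementary slackness property of Roth et al. [14], and the rounding of Teo and Sethuraman [15]. These concern exactly stable fractional matchings. Our addition is a rounding that tolerates violated stability constraints.

## 2 Basic Definitions and Notations

We write $[t]=\{1,\dots,t\}$, and logarithms are binary. A *profile* $P$ consists of a set $U$ of $n$ men, a set $W$ of $n$ women, and a strict list of acceptable partners for each agent. Acceptability is mutual. The profile is *complete* if all man–woman pairs are acceptable. The *rank* $\mathrm{rk}_a(b)$ is the number of agents before $b$ in the list of $a$.

A *matching* $M$ is a set of disjoint acceptable pairs, and $M(a)$ is the partner of $a$. It is *perfect* if everyone has a partner. An acceptable pair *blocks* $M$ if each member is unmatched or prefers the other member to its partner. As in [4], a matched agent $a$ *pays* $\mathrm{rk}_a(M(a))$, an unmatched agent pays the length of its list, and the *egalitarian cost* $\eta(M)$ is the total payment. Cost is always measured in the input profile.

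### 2.1 The Approximation Problems

Let $\sigma(M)$ be the least total number of swaps that make $M$ stable. Let $\lambda(M)$ be the least $d$ such that $d$ swaps per list suffice. Both are infinite if no swaps suffice.

> **Global-Near+Egal** (respectively, **Local-Near+Egal**)
>
> *Input:* A profile $P$ and integers $d\ge1$ and $C\ge0$.
>
> *Question:* Is there a matching $M$ with $\eta(M)\le C$ and $\sigma(M)\le d$ (respectively, $\lambda(M)\le d$)?

**Definition 2.1.** Let $A$ and $B$ be functions of $n$. On every yes-instance, an *$(A,B)$-approximation* returns a matching of cost at most $BC$, together with at most $Ad$ swaps in total (respectively, per list) that make it stable. A pair of rationals $\alpha,\beta\ge0$ is *attainable* if there is a polynomial-time $(O(n^\alpha),O(n^\beta))$-approximation.

All our lower bounds hold already for the task of distinguishing yes-instances from instances in which no such output exists.

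### 2.2 Structural Properties of Nearly Stable Matchings

Let $\ell$ assign a nonnegative integer to each agent. An agent $a$ *resolves* a blocking pair $\{a,b\}$ of $M$ if $a$ is matched and
$$\mathrm{rk}_a(M(a))-\mathrm{rk}_a(b)\le\ell_a.$$
We call $\ell$ a *repair* of $M$ if every blocking pair is resolved by one of its members. Note that $a$ resolves at most $\ell_a$ pairs, and an unmatched agent resolves none. The following is essentially known [3, 4].

**Lemma 2.2.** *Over all repairs $\ell$ of $M$, the minimum of $\sum_a\ell_a$ is $\sigma(M)$ and the minimum of $\max_a\ell_a$ is $\lambda(M)$.*

*Proof.* Given a repair, move each $M(a)$ forward by $\ell_a$ positions in the list of $a$, stopping at the top. This removes all blocking pairs and creates none.

Conversely, suppose that $M$ is stable after $\ell_a$ swaps in the list of each $a$. Every original blocking pair $\{a,b\}$ has a member, say $a$, who is matched and now ranks $M(a)$ before $b$. These two entries have been swapped with each other, and each entry originally between them has been swapped with one of them. Hence $a$ resolves the pair. ∎

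## 3 Polynomial-Time Algorithms

In this section we prove the upper bounds of Table 1.

### 3.1 Boosting a Cheapest Matching

**Proposition 3.1.** *Let $\eta^*$ be the minimum cost of any matching. For each integer $0\le D<n$, one can find in polynomial time a matching of cost at most $\frac n{D+1}\eta^*$, together with at most $D$ swaps per list that make it stable.*

*Proof.* Compute a matching $M^*$ of cost $\eta^*$ by weighted bipartite matching. Move each $M^*(a)$ forward by $D$ positions in the list of $a$, stopping at the top. Let $M$ be a stable matching of the new profile.

An agent unmatched in $M^*$ pays no more in $M$, and a pair in $M^*\cap M$ pays the same. Consider a pair $\{a,b\}\in M^*\setminus M$. One member, say $a$, has a partner in $M$ who precedes $b$ in the new list. With $\rho=\mathrm{rk}_a(b)$, this gives $\rho\ge D+1$, and $a$ pays at most $\rho-D-1$. Together, $a$ and $b$ pay at most
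$$(\rho-D-1)+n\le\frac n{D+1}(\rho-D-1)+n=\frac n{D+1}\,\rho.$$
They pay at least $\rho$ in $M^*$, so summing proves the bound. ∎

### 3.2 Rounding a Linear Program for Complete Preferences

**Theorem 3.2.** *For every rational $\varepsilon\in(0,1]$, Global-Near+Egal on complete profiles has a polynomial-time $(250n/\varepsilon^2,\,1+\varepsilon)$-approximation.*

*Proof.* Let $\delta=\varepsilon/5$, so that we may use $10nd/\delta^2$ swaps. Since the lists are complete, the promised matching is perfect. If $C\le10nd/\delta^2$, we return a cheapest perfect matching and move every partner to the top, using at most $C$ swaps. Assume from now on that $C>10nd/\delta^2$.

*The linear program.* We use variables $x_{uw}=x_{wu}\ge0$ for the pairs and $z_a\ge0$ for the agents. Abbreviate
$$p_{ab}=\sum_{b'\succ_ab}x_{ab'},\qquad s_{uw}=p_{uw}+p_{wu}+x_{uw}-1.$$
The constraints, for all agents $a$ and all pairs $\{u,w\}$, are
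$$\sum_bx_{ab}=1,\qquad s_{uw}\ge-z_u-z_w,\qquad\sum_az_a\le d,\qquad\sum_a\sum_b\mathrm{rk}_a(b)\,x_{ab}\le C.$$
The promised matching is feasible if we set $z_a=1$ for the agents whose lists are changed and $z_a=0$ otherwise. Compute any feasible solution. For each agent $a$, the intervals $(p_{ab},p_{ab}+x_{ab}]$ partition $(0,1]$.

**Claim 1.** $\sum_{u,w}x_{uw}|s_{uw}|\le2d$.

*Proof.* For each $a$ we have $\sum_bx_{ab}(p_{ab}+x_{ab}/2)=\int_0^1t\,dt=1/2$. Summing over the $2n$ agents and subtracting $\sum_{u,w}x_{uw}=n$ gives $\sum_{u,w}x_{uw}s_{uw}=0$. The negative terms of this sum have total absolute value at most $\sum_{u,w}x_{uw}(z_u+z_w)\le d$. ◇

*The rounding.* Choose $\theta\in[0,1-\delta]$ uniformly at random. Let $P_\theta$ be the profile that keeps only the pairs $\{u,w\}$ with
$$p_{uw}<\theta+\delta\qquad\text{and}\qquad p_{wu}<1-\theta.$$
Let $M_\theta$ be its man-optimal stable matching, and let $m_\theta=n-|M_\theta|$.

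**Claim 2.** $\mathbb E[m_\theta]\le5d/\delta$.

*Proof.* Give each man $u$ the window $J_u=(\theta,\theta+\delta)$ and each woman $w$ the window $J_w=(1-\theta-\delta,1-\theta)$. Put $r_a=p_{ab}+x_{ab}/2$ if $b=M_\theta(a)$, and $r_a=1$ if $a$ is unmatched. Let $F_a$ be the length of $J_a\cap(0,r_a)$. We bound $\sum_aF_a$ from both sides.

An unmatched agent has $F_a=\delta$. A pair $\{u,w\}\in M_\theta$ has $r_u+r_w=1+s_{uw}\ge1-z_u-z_w$. The two windows are mirror images under $t\mapsto1-t$, so $r_u+r_w=1$ would give $F_u+F_w=\delta$. As $F_w$ is nondecreasing and $1$-Lipschitz in $r_w$, we get $F_u+F_w\ge\delta-z_u-z_w$. Therefore
$$\sum_aF_a\ge\delta(n+m_\theta)-d.\tag{1}$$

For the upper bound, consider the *points* $(u,w,\tau)$ with $0<\tau<x_{uw}$, measured by length in $\tau$. The *position* of such a point is $t=p_{uw}+\tau$ for $u$, and it is $p_{wu}+x_{uw}-\tau=1+s_{uw}-t$ for $w$. The point *counts* for $a\in\{u,w\}$ if its position for $a$ lies in $J_a\cap(0,r_a)$. The points that count for $a$ have measure $F_a$.

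No point counts for both $u$ and $w$. Suppose one does. Then $\{u,w\}$ is kept in $P_\theta$. If $\{u,w\}\in M_\theta$, then both $\tau$ and $x_{uw}-\tau$ are below $x_{uw}/2$, which is impossible. Otherwise, $p_{uw}<r_u$ shows that $u$ has no partner whom he prefers to $w$, and likewise for $w$. The pair then blocks $M_\theta$ in $P_\theta$, a contradiction.

The points with $t\in J_u$ have total measure $\delta n$. Any other point that counts satisfies $t\notin(\theta,\theta+\delta)$ and $t-s_{uw}\in(\theta,\theta+\delta)$. For a fixed point, this has probability at most $|s_{uw}|/(1-\delta)\le2|s_{uw}|$. Claim 1 gives $\mathbb E[\sum_aF_a]\le\delta n+4d$. Together with (1), this proves the claim. ◇

*Swaps and cost.* Extend $M_\theta$ arbitrarily to a perfect matching $M_\theta^+$. A blocking pair of two agents matched in $M_\theta$ would be kept in $P_\theta$, so there is none. Hence $M_\theta^+$ becomes stable once the other $2m_\theta$ agents move their partners to the top. This takes at most $2nm_\theta$ swaps.

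For $t\in(0,1]$, let $R_a(t)=\max\{\mathrm{rk}_a(b):p_{ab}<t\}$. This function equals $\mathrm{rk}_a(b)$ on $(p_{ab},p_{ab}+x_{ab}]$, so $\sum_a\int_0^1R_a(t)\,dt\le C$. A man $u$ matched in $M_\theta$ pays at most $R_u(\theta+\delta)$, and a woman $w$ matched in $M_\theta$ pays at most $R_w(1-\theta)$. Thus
$$\mathbb E[\eta(M_\theta^+)]\le\frac C{1-\delta}+\frac{10nd}\delta\le\Big(\frac1{1-\delta}+\delta\Big)C.$$
By Markov's inequality, $m_\theta\le5d/\delta^2$ with probability at least $1-\delta$. Since $\delta\le1/5$, some such $\theta$ has
$$\eta(M_\theta^+)\le\frac1{1-\delta}\Big(\frac1{1-\delta}+\delta\Big)C\le(1+5\delta)\,C.$$
Finally, $P_\theta$ changes at only $O(n^2)$ values of $\theta$, so we can try all possibilities. ∎

## 4 Approximation Hardness

We reduce from Multicolored Independent Set. Its input is a graph $G$ whose $q$ vertices are partitioned into nonempty classes $V_1,\dots,V_k$. It asks for an independent set with one vertex from each class. The problem is NP-hard, and W[1]-hard with respect to $k$ [5].

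We first encode $G$ in the perfect matchings of a profile. The main work is then to make every *imperfect* nearly stable matching expensive while the intended matching stays cheap.

### 4.1 Encoding Independent Sets

**Lemma 4.1.** *Given $G$ and an integer $L\ge1$, one can construct in time polynomial in $q$ and $L$ a profile $Q$ with $c$ agents per side, where $qL\le c\le4qL$, such that the following holds.*

1. *If $G$ is a yes-instance, then $Q$ has a perfect matching $M$ with $\sigma(M)\le k$, $\lambda(M)\le1$, and $\eta(M)\le2c^2$.*
2. *Otherwise, every perfect matching of $Q$ is blocked by all $L^2$ pairs between some $L$ men and $L$ women. In particular, it has $\sigma\ge L^2$ and $\lambda\ge L/2$.*

*Proof. Construction.* For each class $V_i$, introduce two *terminals*, a man $s_i$ and a woman $t_i$. For each $v\in V_i$, introduce men $x^v_j$ and women $y^v_j$ that form the *lane*
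$$s_i,\ y^v_0,\ x^v_0,\ y^v_1,\ x^v_1,\ \dots,\ y^v_{2L},\ x^v_{2L},\ t_i.$$
Consecutive agents form acceptable *lane pairs*, and $\{y^v_L,x^v_L\}$ is the *central* pair. Each nonterminal agent has an *inner* neighbor, towards the middle of its lane, and an *outer* neighbor. The two central agents are each other's inner neighbors.

For each edge $\{v,v'\}$ with $v\in V_i$, $v'\in V_{i'}$, and $i<i'$, all pairs $\{x^v_j,y^{v'}_{j'}\}$ with $j>L>j'$ are acceptable *conflict pairs*. A nonterminal agent lists its inner neighbor, then its conflict partners, and then its outer neighbor. Terminals order their neighbors arbitrarily. We have $c=k+q(2L+1)$.

*Correctness.* Each class contributes equally many men and women, and the women of class $i$ accept only men of classes at most $i$. By induction on $i$, a perfect matching uses no conflict pair. So each $s_i$ is matched to one $y^v_0$, and the matching then alternates along this lane up to $t_i$. Call this lane *active*. In all other lanes, each $x_j$ is matched to $y_j$. Conversely, every choice of one active lane per class gives a perfect matching.

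A noncentral lane pair outside the matching does not block, because its member nearer the middle has its first choice. A central pair blocks exactly if its lane is active, and one swap in the list of $x^v_L$ resolves it. An agent with conflict partners has its last choice if its lane is active, and its first choice otherwise. Hence a conflict pair blocks exactly if both of its lanes are active. Both statements follow, since every matching of $Q$ costs at most $2c^2$. ∎

### 4.2 A Constant Number of Swaps per Agent

For a constant local budget, a protected version of Example 1.1 suffices. It shows that the factor $n/(D+1)$ of Proposition 3.1 is asymptotically exact.

**Theorem 4.2.** *Fix an integer $D\ge1$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, Local-Near+Egal with possibly incomplete lists has no polynomial-time $\big(D,(1-\varepsilon)\frac n{D+1}\big)$-approximation, even for $d=1$.*

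*Proof. Construction.* Take $Q$ from Lemma 4.1 with $L=2D+1$, and put $T=c^3$ and $h=c^4$. Add man–woman pairs $(u_i,w_i)$ for $i\in[T]$, $(e_t,f_t)$ for $t\in[h]$, and $(o_j,o'_j)$ for $j\in[D]$. Every man of $Q$ appends $w_1$ to his list. With $O$ standing for $o_1\succ\dots\succ o_D$, the new lists are
$$\begin{aligned}
u_i&\colon w_i\succ f_1\succ\dots\succ f_h\succ w_{i+1}, & w_i&\colon u_{i-1}\succ O\succ u_i,\\
e_t&\colon f_t, & f_t&\colon e_t\succ O\succ u_1\succ\dots\succ u_T,\\
o_j&\colon o'_j\succ w_1\succ\dots\succ w_T\succ f_1\succ\dots\succ f_h,\quad & o'_j&\colon o_j.
\end{aligned}$$
Here $w_{T+1}$ is omitted, and $u_0$ stands for all men of $Q$ in any order.

*Correctness.* For a yes-instance, extend the matching of Lemma 4.1 by the added pairs. All new men have their first choices, so no blocking pair is added. The result has $\lambda\le1$ and cost at most $C:=3c^2+T(D+1)$.

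For a no-instance, consider a matching with $\lambda\le D$. No $f_t$ is matched to a $u_i$, since she could not resolve her blocking pair with the unmatched $e_t$. By Lemma 4.1, some man of $Q$ has no partner in $Q$, so he is matched to $w_1$ or unmatched. In either case $w_1$ is not matched to $u_1$, because she cannot move $u_1$ ahead of him with $D$ swaps. Hence $u_1$ is matched to $w_2$ or unmatched. Repeating the argument shows that every $u_i$ pays more than $h$.

The cost therefore exceeds $Th$. Since $n=c+T+h+D\le(1+3/c)h$, we have
$$\frac{Th}C=\frac h{D+1+3/c}\ge\frac n{(1+3/c)^2(D+1)}.$$
This is at least $(1-\varepsilon)n/(D+1)$ for all sufficiently large $G$. ∎

### 4.3 Cascades That Are Expensive to Stop

With a large global budget, any single list can be rearranged at will. We therefore need filler agents whose misuse is expensive each time it happens.

A *buffer of order $h$* consists of men $e_1,\dots,e_{3h}$ and women $f_1,\dots,f_{3h}$. The list of $e_t$ starts with $f_t$ and continues with the other buffer women in increasing order. The list of $f_t$ is defined symmetrically. Any acceptable agents outside the buffer come afterwards.

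**Lemma 4.3.** *Let $\ell$ be a repair of a matching in which $r$ of the women $f_1,\dots,f_h$ have partners outside the buffer. Then at least $r$ buffer agents $a$ have $\ell_a\ge h$. The same holds with men and women exchanged.*

*Proof.* If all these women have $\ell\ge h$, we are done. Otherwise, let $f_t$ be one with $\ell_{f_t}<h$. At least $r$ of the men $e_1,\dots,e_{2h}$ have no partner among $f_1,\dots,f_{2h}$. Let $e_s$ be any of them. He gives $f_t$ rank at most $h$, and his partner, if any, rank at least $2h$. She gives him rank less than $2h$, and her partner rank at least $3h$. So the pair blocks and she does not resolve it. Hence $\ell_{e_s}\ge h$. ∎

The next lemma is the central construction.

**Lemma 4.4.** *Let $N\ge16$ and $2\le g\le N$ be powers of two, and let $K=\lfloor N/\log N\rfloor$. Every profile $Q$ with $c\le N$ agents per side can be extended, in time polynomial in $N$, to a profile $P$ with $n=c+7N$ agents per side such that the following holds.*

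1. *Every perfect matching of $Q$ extends to a perfect matching of $P$ without increasing $\sigma$ or $\lambda$, at an additional cost of at most $3gN\log N$.*
2. *Every perfect matching of $P$ contains a perfect matching of $Q$ and is blocked by all blocking pairs of the latter.*
3. *Every imperfect matching $M$ of $P$ with $\sigma(M)\le gK/8$ has $\eta(M)\ge N^2/8$.*

We will build $g$ chains, and one unmatched man will start cascades in half of them. A woman in a chain watches an interval of men, and the number of swaps needed to make her reject them is proportional to the length of that interval. Each man lies in only logarithmically many intervals, which keeps the chain cheap. On the other hand, a cascade can skip a stretch of the chain only by passing a woman whose interval is at least half as long as the stretch.

*Proof. Construction.* Add a buffer of order $2N$. Let $T=N/g$. For each $j\in[g]$, add a *chain* of men $u^j_0,\dots,u^j_{T-1}$ and women $w^j_0,\dots,w^j_{T-1}$. We call $w^j_0$ a *guard*.

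For $m\ge1$, let $\mathrm{low}(m)$ be the largest power of two that divides $m$. An index $m\in[T-1]$ *covers* $i$ if $m-\mathrm{low}(m)\le i<m$. For each value of $\mathrm{low}(m)$, at most one $m$ covers a given $i$. So $i$ is covered by at most $\log T$ indices.

Fix an order of all $n$ men. The lists are as follows.

- The guard $w^j_0$ lists all men other than $u^j_0$, and then $u^j_0$. She uses the fixed order if $j$ is odd and its reverse if $j$ is even.

- For $m\in[T-1]$,
$$w^j_m\colon\ u^j_{m-\mathrm{low}(m)}\succ\dots\succ u^j_{m-1}\succ e_1\succ\dots\succ e_{g\cdot\mathrm{low}(m)}\succ u^j_m.$$

- If $m_1<\dots<m_r$ are the indices that cover $i$, then
$$u^j_i\colon\ w^j_i\succ\langle N\rangle\succ w^j_{m_1}\succ\langle K\rangle\succ\dots\succ w^j_{m_r}\succ\langle K\rangle\succ\text{remaining guards}.$$
Here $\langle t\rangle$ denotes the next $t$ women of the sequence $f_1,f_2,\dots$. Only $f_1,\dots,f_{2N}$ occur, because $N+K\log T\le2N$.

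- Each man of $Q$ appends the guards to his list. Each buffer agent appends the outside agents who list it. The women of $Q$ keep their lists.

*Statement 1.* Add all pairs $\{u^j_i,w^j_i\}$ and $\{e_t,f_t\}$. Every new man has his first choice, and every man of $Q$ prefers his partner to the guards. So no blocking pair is added, and every repair remains valid.

Among the new agents, only chain women pay. The guards pay $g(n-1)\le8gN\le2gN\log N$ in total. The others pay
$$g\sum_{m=1}^{T-1}(g+1)\,\mathrm{low}(m)=g(g+1)\frac T2\log T\le gN\log N.$$

*Statement 2.* The women of $Q$ accept only men of $Q$, and the ranks within $Q$ are unchanged.

*Statement 3.* Fix a repair $\ell$ of $M$ with $\sum_a\ell_a\le gK/8$, and fix an unmatched man $u^*$. In the fixed order or in its reverse, at most $(n-1)/2$ men precede $u^*$. Consider the $g/2$ chains whose guards use that order. Call such a chain *good* if the values $\ell_a$ of its agents sum to less than $K$ and none of its men is matched to a buffer woman.

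At most $g/8$ chains violate the first condition. By Lemma 4.3, at most $(gK/8)/(2N)\le g/8$ violate the second. So at least $g/4$ chains are good.

**Claim 3.** *In a good chain $j$, more than $T/2$ of the men $u^j_i$ are not matched to $w^j_i$.*

*Proof.* We omit the superscript $j$. Let $I$ be the set of indices $i$ with $\{u_i,w_i\}\notin M$.

First, $0\in I$. Otherwise $\{u^*,w_0\}$ blocks, and only $w_0$ can resolve it. This requires $\ell_{w_0}\ge(n-1)/2\ge K$, which is impossible in a good chain.

Now let $i<i'$ be consecutive elements of $I\cup\{T\}$ with $i'-i\ge2$. Choose $m$ with $i<m<i'$ such that $\mathrm{low}(m)$ is maximum. Both $m-\mathrm{low}(m)$ and $m+\mathrm{low}(m)$ are multiples of $2\,\mathrm{low}(m)$, so neither lies strictly between $i$ and $i'$. Consequently,
$$m\text{ covers }i\qquad\text{and}\qquad\mathrm{low}(m)\ge(i'-i)/2.$$

The man $u_i$ is matched neither to $w_i$ nor to a buffer woman. Every $w_{m'}$ with $i<m'<i'$ is matched to $u_{m'}$. Hence $u_i$ is unmatched, or his partner is more than $K$ positions behind $w_m$. Since $w_m$ prefers $u_i$ to her partner $u_m$, the pair $\{u_i,w_m\}$ blocks. As $\ell_{u_i}<K$, it must be resolved by $w_m$. This gives
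$$\ell_{w_m}>g\cdot\mathrm{low}(m)\ge g(i'-i)/2.$$

Different gaps $(i,i')$ yield different women $w_m$. Since $0\in I$, the gaps contain all $T-|I|$ indices outside $I$. Summing over the gaps gives $g(T-|I|)/2<K\le N/4$, and so $T-|I|<T/2$. ◇

Each man counted in Claim 3 pays more than $N$, since he is not matched to a buffer woman. Therefore $\eta(M)\ge\frac g4\cdot\frac T2\cdot N=N^2/8$. ∎

The lemma also has an unconditional consequence.

**Example 4.5.** Let $Q$ consist of one man and one woman who accept each other. Then $P$ has a stable matching of cost $O(gn\log n)$. Now make this single pair unacceptable. No perfect matching remains, so every matching that needs at most $gK/8=\Theta(gn/\log n)$ swaps costs $\Omega(n^2)$. In Example 1.1, one swap was enough to undo damage of this size. ◇

Combining Lemmas 4.1 and 4.4 gives the gap that we need.

**Lemma 4.6.** *Fix integers $r,s$ with $1\le s\le r-3$ and a sufficiently large constant $z_0$. Given $G$, let $z$ be the least power of two with $z\ge\max\{q,z_0\}$. One can construct in polynomial time a profile $P$ with $n$ agents per side, where $z^r\le n\le8z^r$, such that the following holds.*

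1. *If $G$ is a yes-instance, then some perfect matching has $\sigma\le k$, $\lambda\le1$, and $\eta\le z^{r+s+3}$.*
2. *Otherwise, every matching with $\sigma\le z^{r+s-1}$ has $\eta>z^{2r-1}$.*

*Proof.* Put $N=z^r$, $g=z^s$, and $L=\lceil\sqrt{gN}\rceil$. The profile $Q$ of Lemma 4.1 has $c\le8z\sqrt{gN}\le8N/\sqrt z\le N$ agents per side. Let $P$ be its extension by Lemma 4.4.

For a yes-instance, the extended matching costs at most
$$2c^2+3gN\log N\le(128z^2+3r\log z)\,gN\le z^3gN.$$

For a no-instance, let $\sigma(M)\le z^{r+s-1}=gN/z$. This is less than $L^2$, so $M$ is imperfect by Lemma 4.1(2) and Lemma 4.4(2). It is also at most $gK/8$ for large $z$. Hence $\eta(M)\ge N^2/8>z^{2r-1}$. ∎

### 4.4 Complete Preferences and the Attainable Exponents

As long as each agent makes fewer than $n$ swaps, complete lists can simulate incomplete ones.

**Lemma 4.7.** *Every profile $P$ with $n$ agents per side can be extended in polynomial time to a complete profile $P'$ with $4n$ agents per side such that the following holds.*

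1. *Every perfect matching of $P$ extends to $P'$ without increasing $\sigma$, $\lambda$, or $\eta$.*
2. *If a matching $M'$ of $P'$ has a repair $\ell$ with $\max_a\ell_a<n$, then the restriction of $\ell$ repairs a matching $M$ of $P$ with $\eta(M)\le\eta(M')$.*

*Proof.* Add a buffer of order $n$. Each original agent appends the buffer agents of the other side in increasing order, and then all remaining agents of that side. For the first statement, add the pairs $\{e_t,f_t\}$.

For the second, let $M$ consist of the pairs of $M'$ that are acceptable in $P$. Let $a$ be an original agent that is unmatched in $M$. By Lemma 4.3, $M'$ does not match $a$ to a buffer agent of index at most $n$. So in $M'$ it is unmatched, or its partner is more than $n$ positions behind every entry of its original list. Thus $a$ pays at least as much in $M'$ as in $M$, and it resolves no pair that is acceptable in $P$.

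Every blocking pair of $M$ also blocks $M'$. By the above, it is resolved by an agent matched in $M$. That agent has the same partner and the same relevant ranks in both profiles. ∎

We can now prove our main result.

**Theorem 4.8.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\alpha,\beta\ge0$ be rational.*

1. *For Local-Near+Egal, $(\alpha,\beta)$ is attainable if and only if $\alpha+\beta\ge1$. This remains true for complete profiles and $d=1$.*
2. *For Global-Near+Egal, $(\alpha,\beta)$ is attainable if and only if $\beta\ge1$ or $\alpha+\beta\ge2$.*
3. *For Global-Near+Egal on complete profiles, $(\alpha,\beta)$ is attainable if and only if $\beta\ge1$ or $\alpha\ge1$.*

*If $\mathrm{FPT}\ne\mathrm W[1]$, then the pairs excluded in (2) and (3) cannot be achieved in time $f(d)\,n^{O(1)}$ for any computable function $f$.*

*Proof. Upper bounds.* If $\beta\ge1$, use Proposition 3.1 with $D=0$. Otherwise, use it with $D=\min\{n-1,\lfloor n^\alpha\rfloor\}$ for (1) and with $D=\min\{n-1,\lfloor n^{\alpha-1}\rfloor\}$ for (2). It makes at most $2nD$ swaps in total. The remaining case of (3) is Theorem 3.2.

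*Lower bounds.* Suppose that $(\alpha,\beta)$ violates the stated condition, and let $A=O(n^\alpha)$ and $B=O(n^\beta)$. Put $\mu=\alpha$ in case (1), and $\mu=\max\{0,\alpha-1\}$ in cases (2) and (3). In all cases, $\mu<1-\beta$. Choose $r$ so large that
$$s:=\lceil r\mu\rceil+3\le r(1-\beta)-5.$$
In cases (1) and (3) we have $\alpha<1$, and we also require $r\alpha+2<r$.

Take the profile $P$ of Lemma 4.6, with $n$ agents per side. In cases (1) and (3), complete it by Lemma 4.7. The resulting profile has at most $32z^r$ agents per side. For large $z_0$, its approximation factors therefore satisfy
$$A\le z^{r\alpha+1}\qquad\text{and}\qquad B\le z^{r\beta+1}.$$
Set $C=z^{r+s+3}$. Set $d=1$ in case (1) and $d=k\le z$ otherwise. If $G$ is a yes-instance, then so is the constructed instance.

Let $G$ be a no-instance, and suppose that some matching meets the relaxed bounds $Ad$ and $BC$. In cases (1) and (3), we have $Ad\le z^{r\alpha+2}<n$, so Lemma 4.7 yields a matching of $P$ that meets the same bounds. Thus, in all cases, $P$ has such a matching $M$. In case (1),
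$$\sigma(M)\le2n\lambda(M)\le16z^{r+r\alpha+1}\le z^{r+s-1}.$$
In cases (2) and (3), $\sigma(M)\le z^{r\alpha+2}\le z^{r+s-1}$. Moreover,
$$\eta(M)\le BC\le z^{r\beta+r+s+4}\le z^{2r-1}.$$
This contradicts Lemma 4.6.

An $(A,B)$-approximation would therefore decide Multicolored Independent Set. In cases (2) and (3) we have $d=k$, which gives the parameterized statement. ∎

Finally, we show that the factor $1+\varepsilon$ in Theorem 3.2 cannot be replaced by $1$.

**Theorem 4.9.** *Let $0\le\alpha<2$. Unless $\mathrm P=\mathrm{NP}$, Global-Near+Egal on complete profiles has no polynomial-time $(O(n^\alpha),1)$-approximation.*

*Proof. Construction.* Take $Q$ from Lemma 4.1 with $L=q^r$, where the integer $r$ satisfies $(r+1)\alpha+1<2r$. Add a buffer of order $3c$, so that $n=10c$, and put $H=6c$. We spread out the nonterminal lists of $Q$ without changing their order.

- The inner neighbor keeps rank $0$, except that $x^v_L$ gives $y^v_L$ rank $H-1$ and $y^v_L$ gives $x^v_L$ rank $1$.
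- The conflict partners receive consecutive ranks starting at $3c+1$.
- The outer neighbor $b$ of an agent $a$ receives rank $H-\mathrm{rk}_b(a)$. This exceeds $5c$, since $\mathrm{rk}_b(a)<c$.

Fill the vacant positions with buffer agents. Then complete every list of $Q$ by appending first the unused buffer agents and then all others. Every lane pair now costs exactly $H$. Every other pair that contains an agent of $Q$ costs more than $H$, and so does an unmatched agent. Hence a matching of cost at most $C:=cH$ matches all $2c$ agents of $Q$ along lane pairs.

*Correctness.* For a yes-instance, extend the matching of Lemma 4.1 by the pairs $\{e_t,f_t\}$. It costs $C$. Its only blocking pairs are $k$ central pairs, and each is still resolved by one swap in the list of $x^v_L$.

For a no-instance, every matching of cost at most $C$ needs at least $L^2=q^{2r}$ swaps. With $d=k$, the approximation may use only $O(n^\alpha)\,k=O(q^{(r+1)\alpha+1})$ swaps, which is fewer for large $q$. ∎

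## 5 Conclusion and Open Questions

Assuming $\mathrm P\ne\mathrm{NP}$, we have determined the attainable exponents for both egalitarian problems of Chen, Skowron, and Sorge, with complete and with incomplete lists. Boosting a cheapest matching gives the optimal exponents except for global near stability with complete lists. There, any two leftover agents can be paired for $O(n)$ swaps, which makes rounding a linear program effective.

Three questions remain. First, what is the right dependence on $\varepsilon$ in Theorem 3.2? In particular, do $O(nd/\varepsilon)$ swaps suffice? Second, Theorem 4.8 determines the thresholds only up to factors $n^{o(1)}$, and it would be interesting to sharpen them as in Theorem 4.2. Third, our rounding treats men and women differently, and we do not know the corresponding trade-off for Stable Roommates.
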